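# Recovery of Dynamic Control Allocation from Position and Rate Saturation

Claude

*Autonomous unpublished manuscript*

**Härkegård's dynamic control allocator was proved stable for the case in which no actuator saturates. We analyze it with position and rate limits in force, assuming a constant effectiveness matrix, nonsingular position and error weights, and exogenous commands. For every such tuning and all sufficiently slow commands, attainable or not, rate saturation ends in finite time and solutions approach one another at least at the rate of the unsaturated filter. For commands of arbitrary speed, we call a tuning recovering if, for all limits and commands, a solution that keeps a margin to the rate limits attracts all others. We determine exactly which effectiveness matrices admit a recovering tuning. With $k$ virtual controls and $m$ actuators in general position, one exists if and only if $k=1$ or $m\le k+1$. When none exists, every tuning admits limits and periodic commands (virtual control and preferred position) for which the linear response is strictly feasible, while a second periodic response misses the demand in every period.**

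## Introduction

A control allocator turns a virtual control demand $v$ into commands $u$ for a redundant set of actuators.$^{1}$ The dynamic allocator of Härkegård$^{2}$ first minimizes the error in the demand. It then uses the remaining freedom to stay near both a preferred position $u_s$ and the previous command. Without saturation it reduces to a linear filter,

$$u(t)=Eu_s(t)+Fu(t-1)+Gv(t) \tag{1}$$

The main result of Ref. 2, its theorem 2, places the eigenvalues of $F$ in $[0,1)$ when the position weight is nonsingular. It leaves open whether an allocator that has saturated ever returns to the response (1).

Later stability results concern modified or different allocators. Gai and Wang$^{3}$ analyze a variant that feeds back the moment error. Zaccarian$^{4}$ designs dynamic allocators for input-redundant plants, including plants with magnitude and rate saturation. Alves Lima and Tarbouriech$^{5}$ give matrix inequalities for regional closed-loop stability under magnitude saturation. Tohidi and Yildiz$^{6}$ bound the error of an adaptive allocator subject to both kinds of limit. It is also known that sample-by-sample allocation under rate limits can be path dependent.$^{7}$ We are not aware of a global stability theorem for the allocator of Ref. 2 with both limits active, or of a necessary and sufficient condition for its recovery from saturation.

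This paper gives both. Theorem 1 removes the nonsaturation hypothesis for sufficiently slow commands. Theorems 2 and 3 treat commands of any speed. Theorem 2 identifies the recovering tunings when the rate weight is diagonal and there is one degree of redundancy, shared by all actuators. Theorem 3, the main result, identifies all effectiveness matrices that have a recovering tuning.

The results concern the allocator alone, not its loop with the aircraft. The negative results use the freedom to choose the limits and to choose $u_s$ as a separate input. Both design examples of Ref. 2 are revisited at the end.

## Problem Formulation

Time is counted in samples. Let $U=\{u\in\mathbb R^m:\delta_{\min}\le u\le\delta_{\max}\}$, let $r_i>0$ be the largest move of actuator $i$ in one sample, and put $r_0=\min_i r_i$. Given $x=u(t-1)\in U$, the allocator of Ref. 2 is

$$u(t)=\arg\min_{u\in\Omega}J(u),\qquad J(u)=\|W_1[u-u_s(t)]\|^2+\|W_2(u-x)\|^2 \tag{2a}$$

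$$\Omega=\arg\min_{u\in U,\ |u_i-x_i|\le r_i}f(u),\qquad f(u)=\|W_v[Bu-v(t)]\|^2 \tag{2b}$$

where $\|\cdot\|$ is the Euclidean norm. We call $(v,u_s)$ the *commands* and any sequence generated by Eqs. (2) a *solution*. Solutions that are compared always have the same commands and limits. The following assumption holds throughout.

*Assumption 1:* The matrix $B\in\mathbb R^{k\times m}$ has rank $k$. The weights $W_1$ and $W_2$ are symmetric, and $W_1$ and $W_v$ are nonsingular. All matrices and limits are constant.

Such a triple of weights is a *tuning*. Define

$$W=(W_1^2+W_2^2)^{1/2},\qquad H=B^TW_v^TW_vB,\qquad \lambda=\max_{0\ne z\in\ker B}\frac{\|W_2z\|^2}{\|Wz\|^2}<1$$

with $\lambda=0$ if $m=k$. By the proof of theorem 2 in Ref. 2, $\lambda$ is the largest eigenvalue of $F$.

We will often add constraints that the minimizer in Eqs. (2) satisfies, or remove constraints that are inactive there. Neither operation changes the minimizer. For removal this follows from convexity: if some point is better in the order "first $f$, then $J$," so is every other point of the segment from the minimizer to it.

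## Saturated Case

### Properties of One Step

The next two lemmas adapt standard facts on parametric quadratic programs$^{8}$ and proximal maps.$^{9}$ We use Hoffman's bound:$^{10}$ for each matrix $M$ there is a constant $h$ such that the distance from any $x$ to a nonempty set $\{z:Mz\le b\}$ is at most $h\|(Mx-b)_+\|$.

*Lemma 1:* Replace the feasible set in Eq. (2b) by a nonempty box $[\underline u,\bar u]$. The minimizer is continuous in $(\underline u,\bar u,v,u_s,x)$. At each point it agrees with one of finitely many linear maps, obtained by imposing the active bounds as equalities and dropping the others. It is Lipschitz with a constant that depends only on $B$ and the tuning.

*Proof:* The vector $p=W_vBu$ is the projection of $W_vv$ onto $W_vB[\underline u,\bar u]$, so it is continuous in the data. By Hoffman's bound, $\Omega=\{u\in[\underline u,\bar u]:W_vBu=p\}$ is continuous in the Hausdorff metric. The minimizer is the projection of $W^{-2}(W_1^2u_s+W_2^2x)$ onto $\Omega$ in the norm $\|W\cdot\|$, and is therefore continuous.

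With the active bounds imposed as equalities, both levels are linear least-squares problems. Finally, a continuous selection from finitely many affine maps is piecewise affine along every segment. In any norm, its Lipschitz constant on a convex set is thus at most the largest norm of their linear parts. □

Let $K_t$ be the set of minimizers of $f$ over $U$ at time $t$, and let $\Psi_t(x)$ minimize $J$ over $K_t$. This is the allocator without rate limits. It agrees with Eqs. (2) whenever it satisfies those limits, and whenever no rate limit is active in Eqs. (2).

*Lemma 2:* Put $d=x-x'$ and $d^+=\Psi_t(x)-\Psi_t(x')$. Then $Bd^+=0$ and $\|Wd^+\|\le\sqrt\lambda\,\|Wd\|$. If $Bd=0$, then $\|Wd^+\|\le\lambda\|Wd\|$.

*Proof:* The vector $Bu$ is constant on $K_t$, so $Bd^+=0$. Adding the optimality conditions of the two minimizers gives

$$\|Wd^+\|^2\le(W_2d^+)^TW_2d\le\sqrt\lambda\,\|Wd^+\|\,\|W_2d\|$$

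Now $\|W_2d\|\le\|Wd\|$ always, and $\|W_2d\|\le\sqrt\lambda\,\|Wd\|$ if $Bd=0$. □

### Slowly Varying Commands

The best static allocation at time $t$ is

$$u^*(t)=\arg\min_{u\in K_t}\|W_1[u-u_s(t)]\|$$

It is defined even if $v(t)$ is unattainable or $u_s(t)$ is infeasible.

*Theorem 1:* There are constants $\kappa>0$ and $C$, depending only on $B$ and the tuning, with the following property. Suppose that

$$\varepsilon:=\sup_t\big\{\|v(t+1)-v(t)\|+\|u_s(t+1)-u_s(t)\|\big\}\le\kappa r_0$$

Then, along every solution, rate limits are active at only finitely many samples, and $\limsup_t\|u(t)-u^*(t)\|\le C\varepsilon$. Any two solutions satisfy

$$\|W[u(t+1)-u'(t+1)]\|\le\lambda\,\|W[u(t)-u'(t)]\| \tag{3}$$

for all sufficiently large $t$.

*Proof:* The letter $C$ denotes various constants that depend only on $B$ and the tuning, and $\kappa$ is taken small relative to them. Lemma 1 with $W_2=0$ gives $\|u^*(t+1)-u^*(t)\|\le C\varepsilon$.

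*Step 1: The solution enters $K_t$ and remains there.* For $x\in U$, write $\xi=W_vBx$, $w_t=W_vv(t)$, $p_t=W_vBu^*(t)$, and

$$R_t(x)=\big(\|\xi-w_t\|^2-\|p_t-w_t\|^2\big)^{1/2}$$

Because $p_t$ is the projection of $w_t$ onto $W_vBU$, we have $R_t(x)\ge\|\xi-p_t\|$. Apply this inequality both to $x$ and to $u^*(t+1)$. With $\Delta=w_{t+1}-w_t$ and $b=\|p_{t+1}-p_t\|$, we get

$$\begin{aligned}R_{t+1}(x)^2&=\|\xi-w_t\|^2-\|p_{t+1}-w_t\|^2-2\Delta^T(\xi-p_{t+1})\\&\le R_t(x)^2-b^2+2\|\Delta\|[R_t(x)+b]\le[R_t(x)+\|\Delta\|]^2\end{aligned}$$

Let $R=R_{t+1}[u(t)]$. If $R=0$, then $u(t+1)\in K_{t+1}$. Otherwise Hoffman's bound gives a point of $K_{t+1}$ within distance $hR$ of $u(t)$, where $h$ depends only on $W_vB$. Moving the fraction $\theta=\min\{1,r_0/(hR)\}$ of the way to that point is feasible. By convexity, $R_{t+1}[u(t+1)]^2\le(1-\theta)R^2$. In both cases,

$$R_{t+1}[u(t+1)]\le\max\{0,\ R_t[u(t)]+C\varepsilon-r_0/(2h)\}$$

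For small $\kappa$, it follows that $u(t)\in K_t$ for all large $t$. We consider only such $t$ from now on.

*Step 2: A comparison point in $K_{t+1}$.* For $x\in K_t$, define $V_t(x)\ge0$ by

$$\begin{aligned}V_t(x)^2&=\|W_1[x-u_s(t)]\|^2-\|W_1[u^*(t)-u_s(t)]\|^2\\&=\|W_1[x-u^*(t)]\|^2+2g_t^T[x-u^*(t)]\end{aligned}$$

where $g_t=W_1^2[u^*(t)-u_s(t)]$. The last term is nonnegative by optimality, and $\|g_{t+1}-g_t\|\le C\varepsilon$.

Put $e=u(t)-u^*(t)\in\ker B$. By Rockafellar's conformal decomposition,$^{11}$ $e$ is a sum of at most $m$ nonzero vectors $c_j\in\ker B$ of minimal support, whose nonzero entries have the same signs as the corresponding entries of $e$. There are only finitely many vectors of minimal support up to scaling. Hence each nonzero entry of $c_j$ has modulus at least $\omega\|c_j\|$, where $\omega>0$ depends only on $B$. Set

$$D=\|u^*(t+1)-u^*(t)\|,\qquad e'=\sum_j\Big(1-\frac{D}{\omega\|c_j\|}\Big)_+c_j,\qquad y=u^*(t+1)+e'$$

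Then $\|e'-e\|\le C\varepsilon$ and $\|y-u(t)\|\le C\varepsilon$. For each $i$, either $e_i'=0$, or $e_i'$ has the sign of $e_i$ and $|e_i'|\le|e_i|-D$. Thus $y_i$ lies between $u_i^*(t+1)$ and $u_i(t)$. As $Be'=0$, this shows that $y\in K_{t+1}$.

Each $u^*(t)+c_j$ belongs to $K_t$, so $g_t^Tc_j\ge0$ and hence $g_t^Te'\le g_t^Te$. Using $\|e\|\le CV_t[u(t)]$, we obtain

$$V':=V_{t+1}(y)\le V_t[u(t)]+C\varepsilon \tag{4}$$

*Step 3: Descent.* Choose $C_1\ge1$, depending only on the tuning, such that $\|e'\|\le C_1V'$ and $\|W_2e'\|^2\le C_1V'^2$. Let

$$\theta=\min\{1/(4C_1),\ r_0/(2C_1V')\},\qquad z=y-\theta e'$$

where the second term is omitted if $V'=0$. The point $z$ lies in $K_{t+1}$, and $\|z-u(t)\|\le r_0/2+C\varepsilon\le r_0$. It is therefore a candidate in Eq. (2a), which gives

$$\begin{aligned}V_{t+1}[u(t+1)]^2&\le V_{t+1}(z)^2+\|W_2[z-u(t)]\|^2\\&\le(1-\theta+2C_1\theta^2)V'^2+C\varepsilon^2\le(1-\theta/2)V'^2+C\varepsilon^2\end{aligned}$$

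Put $c=1/(16C_1)$. The function $V\mapsto V-c\min\{V,r_0\}$ is increasing and 1-Lipschitz. Taking square roots and using Eq. (4) therefore yields

$$V_{t+1}[u(t+1)]\le V_t[u(t)]-c\min\{V_t[u(t)],r_0\}+C\varepsilon$$

For small $\kappa$, this implies $\limsup_tV_t[u(t)]\le C\varepsilon$, which proves the tracking bound.

Because $u^*(t+1)$ is a fixed point of $\Psi_{t+1}$, lemma 2 now gives $\limsup_t\|\Psi_{t+1}[u(t)]-u(t)\|\le C\varepsilon<r_0$. Eventually, then, $u(t+1)=\Psi_{t+1}[u(t)]$ with no rate limit active. Lemma 2 gives Eq. (3). □

Step 1 is a time-varying counterpart of the finite termination of the ball-proximal method of Gruntkowska et al.$^{12}$ The theorem has two consequences for design:

1) For constant commands, every solution converges to $u^*$, eventually by a factor of at most $\lambda$ per sample. This extends theorems 2 and 3 of Ref. 2, for nonsingular $W_1$, to arbitrary saturation. The factor cannot be lowered in general, because the filter (1) attains it.

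2) The admissible command speed does not depend on the position limits, on the initial value, or on how far the demand is from being attainable.

### Arbitrary Commands

For fast commands we ask for a conditional form of the convergence property of Ref. 13.

*Definition 1:* A tuning is *recovering* if the following holds for all limits and commands. Whenever a solution $a$ satisfies $\sup_t|a_i(t+1)-a_i(t)|<r_i$ for every $i$, all solutions satisfy $u(t)-a(t)\to0$.

A tuning is *trapping* if there are limits and periodic commands, with $Bu_s=v$, such that:

1) The filter (1) has a periodic response strictly inside all position and rate limits.

2) For all initial values in some nonempty relatively open subset of $U$, the error $\|Bu-v\|$ of the allocator (2) exceeds a fixed positive number in every period. One of these solutions is periodic.

The response in item 1 is itself a solution of Eqs. (2), with zero error. A trapping tuning is therefore not recovering. We give one criterion for each property.

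*Lemma 3:* Suppose there is a norm $\|\cdot\|_*$ in which the distance between two solutions never increases, for all limits and commands. Then the tuning is recovering. If $a$ is as in definition 1, every solution leaves rate saturation after finitely many samples, and Eq. (3) holds for all large $t$.

*Proof:* The solution $a$ is a trajectory of $\Psi_t$. By lemma 2 and the rate margin of $a$, there are $\rho>0$ and $N$, independent of $t$, with the following property. A trajectory of $\Psi$ that starts at time $t$ from $x\in U$ with $\|x-a(t)\|_*\le\rho$ satisfies the rate limits strictly, and is within $\rho/2$ of $a$ after $N$ samples. Such a trajectory is a solution and converges to $a$.

If $d=\|u(t)-a(t)\|_*>\rho$, take $x$ on the segment from $a(t)$ to $u(t)$, at distance $\rho$ from $a(t)$. Comparing both $u$ and $a$ with the solution from $x$ gives

$$\|u(t+N)-a(t+N)\|_*\le(d-\rho)+\rho/2$$

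Thus $u$ comes within $\rho$ of $a$ in finite time, after which lemma 2 applies. □

Choose any $k$ independent columns of $B$ and number them first, so that

$$B=B_0\,[\,I\ \ A\,] \tag{5}$$

with $B_0$ nonsingular. Call a nonzero entry of $A$ *crossed* if its row and its column each contain another nonzero entry. Let $\mathbf 1$ denote the vector of ones.

*Lemma 4:* A tuning is trapping if either a) $A$ has a crossed entry, or b) $\ker B$ is spanned by $\mathbf 1$ and $H_{ij}>0$ for some $i\ne j$.

*Proof:* We build a linear response that touches the limits in an order that amplifies a deviation from it, and then widen the limits slightly.

*Step 1: The deviation problem.* For a periodic sequence $a$, to be chosen later, take

$$v(t)=Ba(t),\qquad u_s(t)=a(t)+W_1^{-2}\big\{W_2^2[a(t)-a(t-1)]+B^T\mu(t)\big\} \tag{6}$$

where $\mu(t)$ is the unique vector that makes $Bu_s(t)=v(t)$. Substitute $u=a(t)+z$ and $x=a(t-1)+e$. Up to terms that are constant on $\Omega$, the objectives become

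$$f=\|W_vBz\|^2,\qquad J=\|W_1z\|^2+\|W_2(z-e)\|^2 \tag{7}$$

Without constraints, $e=0$ gives $z=0$, so $a$ is a response of the filter (1). For $\sigma_i=\pm1$, the limits impose

$$\sigma_i(z_i-e_i)\le0\qquad\text{if }a_i(t)-a_i(t-1)=\sigma_ir_i \tag{8a}$$

$$\sigma_iz_i\le0\qquad\text{if }a_i(t)\text{ is at its upper }(\sigma_i=1)\text{ or lower }(\sigma_i=-1)\text{ limit} \tag{8b}$$

For disjoint index sets $S$ and $P$, let $(S\,|\,P)$ denote the step that minimizes the objectives (7), in order, subject to $z_i=e_i$ for $i\in S$ and $z_i=0$ for $i\in P$. We say that the actuators in $S$ are *held* and those in $P$ are *pinned*.

For each $e$ there are signs for which the inequalities (8a) on $S$ and (8b) on $P$ give the same result as these equalities. To see this, minimize $f+\zeta J$, with $\zeta>0$, under the equalities. The result also minimizes $f+\zeta J$ under the inequalities if each sign is chosen so that $\sigma_i\,\partial_i(f+\zeta J)\le0$ there. One sign pattern occurs along a sequence $\zeta\to0$. On any nonempty polyhedron, the minimizer $z_\zeta$ of $f+\zeta J$ tends to the two-level minimizer $z$, because $J(z_\zeta)\le J(z)$ and $f(z_\zeta)\le f(z)+\zeta J(z)$. Passing to the limit proves the claim.

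*Step 2: Normal forms.* In case a), let $A_{ij}$, $A_{ij'}$, and $A_{i'j}$ be nonzero, with $i'\ne i$ and $j'\ne j$. Keep the actuators $i$, $i'$, $k+j$, and $k+j'$, and take $a=0$ for the others. Lock the other actuators among the last $m-k$ by setting both position limits to zero. Give the other actuators among the first $k$ the position limits $\pm1$; their constraints will stay inactive.

The latter actuators have independent columns, so minimizing $f$ expresses their deviations linearly in the four that are kept. What remains has the form (7), with a $2\times4$ matrix and weights that satisfy assumption 1. This matrix has no zero column, and the columns of actuators $i$, $i'$, and $k+j$ are pairwise nonparallel.

Multiplying the matrix on the left by a nonsingular matrix, or permuting or rescaling the actuators, only changes the weights and limits. If no two columns are parallel, the matrix is determined up to these operations by the cross ratio $\gamma\notin\{0,1\}$ of its columns. Permutations can replace $\gamma$ by $1/\gamma$ or $1-\gamma$, so we may take $\gamma>1$. Otherwise exactly one pair of columns is parallel. In case b), $H\mathbf 1=0$ forces $m\ge3$. There are thus three forms, each with a distinguished vector $e^*\in\ker B$:

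$$\text{I:}\quad B=\begin{pmatrix}1&-1&0&1\\\gamma&-1&1&0\end{pmatrix},\qquad e^*=(1,1,1-\gamma,0)^T$$

$$\text{II:}\quad B=\begin{pmatrix}1&-1&0&1\\1&0&-1&0\end{pmatrix},\qquad e^*=(1,1,1,0)^T$$

$$\text{III:}\quad \ker B=\operatorname{span}\{\mathbf 1\},\quad H_{23}>0,\qquad e^*=\mathbf 1$$

*Step 3: Amplification.* Each form has a sequence of steps, an *amplifier*, that multiplies the first component $s$ of any deviation by a constant $\gamma>1$.

In form I, the step $(1\,|\,3)$ gives $z_2=\gamma s$. The step $(2\,|\,4)$ then gives $z_1=\gamma s$.

In form II, completing the square gives

$$f=\alpha(z_1-z_3)^2+\beta[(1-\theta)z_1+\theta z_3-z_2+z_4]^2,\qquad\alpha,\beta>0$$

Exchanging actuators 1 and 3 preserves $\ker B$ and replaces $\theta$ by $1-\theta$. We may thus assume $\theta\ge1/2$, and we put $\gamma=1+\theta$. Use the nine steps

$$(1\,|\,4),\quad(1,2\,|\,\emptyset)\text{ twice},\quad(1,2\,|\,3),\quad(1,4\,|\,\emptyset),\quad(2\,|\,\emptyset)\text{ three times},\quad(2\,|\,4)$$

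The first three give $z=se^*$, the fourth gives $z_4=\theta s$, the fifth gives $z_2=\gamma s$, and the last gives $z_1=\gamma s$.

In form III, the step $(1\,|\,\emptyset)$ gives $z=s\mathbf 1$. Next pin actuator 3 and hold all others except 2. Since $H\mathbf 1=0$, this gives $z_2=\gamma s$ with $\gamma=1+H_{23}/H_{22}$. The step $(2\,|\,\emptyset)$ then gives $z=\gamma s\mathbf 1$.

*Step 4: Reset.* We next give two steps that send every deviation with large enough $e_1$ to $e^*$. In this step and wherever the reset is used, actuator 4 is to be ignored in form III.

The first step has the constraints $z_1\ge e_1$, $z_2\le1$, and $z_4\ge0$. The remaining columns are independent, and minimizing $f$ over their variables leaves a positive multiple of $(z_1-z_2+z_4)^2$. For $e_1>1$, the result therefore has $z_1=e_1$, $z_2=1$, and $z_4=0$. It is an affine function of $e_1$ alone, and $Bz\ne0$.

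The second step has one of the constraints $z_2\le1$ and $z_2\ge1$, and one of $z_4\ge0$ and $z_4\le0$. The point $e^*$ is feasible, so $J$ is minimized within $\ker B$, where $z_2$ and $z_4$ serve as coordinates. The partial derivatives of $J$ at $e^*$ in these coordinates are affine in the original $e_1$. Their signs are thus constant for $e_1>s_0$, for some $s_0\ge1$. Choose the inequalities according to these signs. The result is then $e^*$ whenever $e_1>s_0$.

*Step 5: The periodic response.* Call 20 steps $(1\,|\,\emptyset)$ a *wait*, and choose $q$ with $\gamma^q>s_0$. One period consists of $q$ amplifiers and one reset, each preceded by a wait. It takes $e^*$ to $e^*$. Fix the signs of all held and pinned actuators along this orbit as in step 1.

Take all $r_i=1$. Give actuator 2 the position limits $\pm8$, and give the actuators $i\ge3$ of the normal form the limits $\pm2$. Construct $a$ as follows:

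1) A held component moves by its sign $\sigma_i$. A component with no instruction stays in place.

2) In the first half of a wait, the components $i\ge2$ move to zero in equal increments. In the second half, those that must reach a limit in the next amplifier move in equal increments to distance $1/2$ from it. Before the reset, $a_2$ moves to $7.5$ and $a_4$ to $-1.5$.

3) A pinned component steps onto its limit, and steps back at the next sample unless a wait begins. The exception is $a_4$ in form II. After its first pin, it moves to zero in three equal increments, is held once, and reaches the limit of its second pin in four equal increments.

4) In the first reset step, $a_1$ moves by $-1$, $a_2$ moves to $8-\tau$ for a small $\tau>0$, and $a_4$ moves to $-2$. In the second, each of $a_2$ and $a_4$ either stays, which repeats its inequality, or moves inward by 1, which reverses it by Eq. (8a).

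Every move that is not meant to impose Eq. (8a) has size at most $0.8$. Actuator 2 is held at most seven times in an amplifier, so it stays clear of its limits there.

It remains to cancel the net displacement of $a_1$. In the middle of the first wait, $a_i=0$ for $i\ge2$. Also $Be=0$ there, because the columns other than the first span the range of $B$. Choose $g=B^Ty$ such that $g_1=0$ and the columns with $g_i=0$ are independent. In forms I and II, any $y\ne0$ orthogonal to the first column will do. In form III, take $g=(0,1,-1,0,\ldots,0)^T$.

If each $a_i$ with $g_i\ne0$ moves by $\operatorname{sign}g_i$, the deviation is unchanged. Indeed, $z=e$ is feasible, so $Bz=0$ and $g^T(z-e)=0$. Equation (8a) then forces $z_i=e_i$ where $g_i\ne0$, and independence gives $z=e$. The same holds for the return move, with $-g$ in place of $g$. Insert enough such pairs of steps to cancel the displacement of $a_1$ by moves of size at most $1/2$. Now $a$ is periodic, and we place the limits of actuator 1 strictly outside its range.

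Multiply all deviations by $\tau$. By homogeneity they solve the scheduled problems, with the reset bound $z_2\le\tau$. Every unscheduled constraint has slack bounded away from zero as $\tau\to0$. For small $\tau$ we have therefore found a periodic solution of Eqs. (2). Let $x^*$ be its initial value.

*Step 6: Strict feasibility.* By lemma 1, for initial values in $U$ near $x^*$, the unscheduled constraints stay inactive and $e_1>\tau s_0$ before the reset. Hence there is a closed ball $X$ centered at $x^*$ such that the period map sends $U\cap X$ to $x^*$. Each of these solutions has $Bu\ne v$ in the first reset step.

Keep the commands and widen all position and rate limits by $\eta>0$. Call the new position box $U_\eta$. The response $a$ is now strictly feasible. By lemma 1, the solution over one period is jointly continuous in $\eta\ge0$ and in the initial value in $U_\eta$. By compactness, for small $\eta$ the period map sends $U_\eta\cap X$ into $U_\eta\cap\operatorname{int}X$, and the error in the first reset step is bounded away from zero on $U_\eta\cap X$. That error recurs in every period. Brouwer's fixed-point theorem gives a periodic solution starting in $U_\eta\cap\operatorname{int}X$. □

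The amplifiers are similar in spirit to the divergent update orders for asynchronous relaxation found by Chazan and Miranker.$^{14}$ Here the order has to be produced by constant actuator limits.

### One Redundant Actuator

*Theorem 2:* Let $\ker B$ be spanned by a vector $n$ with no zero entry, and let $W_2$ be diagonal. If

$$n_in_jH_{ij}\le0\qquad\text{for all }i\ne j \tag{9}$$

then the distance $\max_i|(u_i-u_i')/n_i|$ between two solutions never increases, and the tuning is recovering. If condition (9) fails, the tuning is trapping.

*Proof:* Rescale the actuators so that $n=\mathbf 1$. The last claim is then case b) of lemma 4.

Under condition (9), $H$ is the Laplacian of a graph with edge weights $-H_{ij}\ge0$. The graph is connected because $\ker H$ has dimension one. By lemma 1, the map $x\mapsto u(t)$ is a continuous selection from finitely many affine maps. It suffices to show that the linear part $d\mapsto z$ of each satisfies $\|z\|_\infty\le\|d\|_\infty$.

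If no constraint is active, then $z=\mathbf 1\,(\mathbf 1^TW_2^2d)/\|W\mathbf 1\|^2$. Since $W_2$ is diagonal, $\|z\|_\infty\le\lambda\|d\|_\infty$.

Otherwise let $S\ne\emptyset$ be the set of actuators with an active bound. For $i\in S$, we have $z_i=0$ at a position limit or $z_i=d_i$ at a rate limit. The remaining columns of $B$ are independent, so the remaining entries are determined by $f$ alone, through $(Hz)_i=0$ for $i\notin S$. Each such $z_i$ is a weighted average of its neighbors in the graph. By connectedness, $\max_i|z_i|$ is attained on $S$, and so it is at most $\|d\|_\infty$. Lemma 3 completes the proof. □

Condition (9) involves neither $W_1$ nor $W_2$. Recovery is decided by $W_v$, the one weight that does not appear in the filter (1).

### General Redundancy

*Theorem 3:* Write $B$ as in Eq. (5).

1) If $A$ has no crossed entry, every tuning with $W_v=B_0^{-1}$ and diagonal $W_1$ and $W_2$ is recovering. For each such tuning there is a norm in which the distance between two solutions never increases.

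2) If $A$ has a crossed entry, every tuning, diagonal or not, is trapping.

In particular, if every $k$ columns of $B$ are independent, a recovering tuning exists if and only if $k=1$ or $m\le k+1$.

*Proof:* Part 2 is case a) of lemma 4. For part 1, form the bipartite graph on the rows and columns of $A$ whose edges are the nonzero entries. Every edge has an endpoint of degree one, so every connected component is a star or a single vertex. Since $W_vB=[\,I\ \ A\,]$ and the other weights are diagonal, problem (2) splits over the components. It is enough to find a norm for each component, take the maximum of these norms, and apply lemma 3.

A zero column gives a scalar affine map with slope in $[0,1)$, clipped to the feasible interval. This is the median of three 1-Lipschitz functions of $x_i$, and is 1-Lipschitz.

A star centered at a column gives a matrix $[\,I\ \ \alpha\,]$ in which $\alpha$ has no zero entry. Its null vector is $n=(-\alpha^T,1)^T$, and the products in condition (9) are $0$ or $-\alpha_i^2$. Theorem 2 applies.

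Any other component has a single row. Rescale its actuators so that its objective is $(\sum_iu_i-\tilde v)^2$, and let $w_{1i}$ and $w_{2i}$ be the diagonal weights. The minimizer is $u_i=\phi_i(x_i,\mu)$, where $\phi_i$ is

$$(w_{1i}^2u_{s,i}+w_{2i}^2x_i+\mu)/(w_{1i}^2+w_{2i}^2)$$

clipped to the feasible interval. Here $\mu$ is a Lagrange multiplier if $\tilde v$ can be attained in this step. It is $+\infty$ if $\tilde v$ is too large and $-\infty$ if $\tilde v$ is too small. Each $\phi_i$ is nondecreasing in both arguments and 1-Lipschitz in $x_i$. Define the norm

$$\|d\|_*=\max\{\Sigma_+(d),\Sigma_-(d)\}=\tfrac12\big(\|d\|_1+|\mathbf 1^Td|\big),\qquad \Sigma_\pm(d)=\sum_i(\pm d_i)_+$$

Take two solutions, labeled so that $\mu\ge\mu'$, and put $d=x-x'$ and $z=u-u'$. Monotonicity gives $z_i\ge\min\{d_i,0\}$, so $\Sigma_-(z)\le\Sigma_-(d)$. If $\mu=\mu'$, symmetry gives $\Sigma_+(z)\le\Sigma_+(d)$. If $\mu>\mu'$, then $\mu\ne-\infty$ and $\mu'\ne+\infty$. Hence $\sum_iu_i\le\tilde v\le\sum_iu_i'$, and $\Sigma_+(z)\le\Sigma_-(z)$. In both cases $\|z\|_*\le\|d\|_*$, which proves part 1.

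If every $k$ columns of $B$ are independent, all entries of $A$ are nonzero. A crossed entry then exists exactly when $k\ge2$ and $m-k\ge2$. □

The single-row argument is a variant of the link between monotonicity and nonexpansiveness due to Crandall and Tartar.$^{15}$ Two practical conclusions follow from the theorem:

1) Whether any recovering tuning exists can be read from the zero pattern of $A$, for any choice of $B_0$.

2) For three-axis control with five or more surfaces in general position, no tuning is recovering. A guarantee must use further information about the limits or the commands, such as the speed bound in theorem 1.

## Design Examples

### Two Actuators

The first example of Ref. 2 has $B=[\,2\ \ 1\,]$, $W_1=I$, $W_2=\operatorname{diag}(12,0)$, and $W_v=1$. Here $n=(1,-2)^T$ and $n_1n_2H_{12}=-4$. By theorem 2 the design is recovering, with $\lambda=144/149$.

### Multivariable Flight Control

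The second example of Ref. 2 is the ADMIRE aircraft, with canards, right and left elevons, and a rudder. We fix its effectiveness matrix at the trimmed value

$$B=10^{-2}\begin{pmatrix}0&-9.0&9.0&2.7\\19.7&-22.4&-22.4&0\\0&-3.3&3.3&-8.0\end{pmatrix}\ \mathrm{rad}^{-1}$$

The published weights are $W_1=2I$, $W_2=\operatorname{diag}(8,10,10,20)$, and $W_v=\operatorname{diag}(1,10,1)$. In degrees, $r=(1,3,3,2)$. The canard range is $[-55,25]$, and the other ranges are $[-30,30]$. The null vector is $n=(\nu,1,1,0)^T$ with $\nu=448/197$, and $\lambda\approx0.9487$.

This tuning is not recovering, even for these particular limits. Take the commands (6) for the sequence $a$ of period three shown next. It uses at most 80% of each rate limit and stays at least 0.3 deg inside the position limits. The last column, rounded, is a second periodic solution.

| $t\bmod3$ | Linear response $a(t)$, deg | Saturated response $u(t)$, deg |
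|---|---|---|
| 0 | $(0.4,\ 0,\ 28.8,\ 0)$ | $(3.129,\ 1.200,\ 30,\ 0)$ |
| 1 | $(-0.4,\ 1.2,\ 29.7,\ 0)$ | $(2.129,\ 3.121,\ 30,\ -0.048)$ |
| 2 | $(0,\ -1.2,\ 28.0,\ 0)$ | $(3.004,\ 0.121,\ 29.321,\ 0)$ |

To check this, start from the deviation $1.2n$. After minimization over the rudder, $f$ is proportional to

$$224^2(2z_1/\nu-z_2-z_3)^2+(91.89-2.1^2/71.29)(z_2-z_3)^2$$

At $t=1$, the bounds $z_1\ge1.2\nu-0.2$ and $z_3\le0.3$ are both active, which gives $z_2\approx1.921$. At $t=2$, the filter would give a deviation of about $1.05n$, but the rate limit of the right elevon forces $1.321n$. At $t=3$, the filter would give about $1.253n$, and the position limit of the left elevon reduces this to exactly $1.2n$. The table shows that all other constraints hold.

The rolling moment coefficient is thus missed by about $2.6\times10^{-3}$ at every third sample. The example uses a fast command and the input $u_s$ from Eqs. (6). It makes no claim about the particular feedforward $u_s=Sv$ simulated in Ref. 2.

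Changing one weight removes the problem. With

$$W_v=\operatorname{diag}\big(1,\ 0.4,\ 9/\sqrt{88}\big)$$

the rudder column of $W_vB$ is orthogonal to the other three. Problem (2) then splits into a single-row problem for the rudder and a $2\times3$ problem with null vector $(\nu,1,1)^T$. In the latter, $H_{12}$ and $H_{13}$ are negative, and

$$10^4H_{23}=-81+8.96^2-3.3^2\cdot81/88<0$$

Theorem 2, the single-row argument in theorem 3, and lemma 3 show that this tuning is recovering. The filter (1) is unchanged. The price is that pitch no longer has priority when the demand cannot be met.

## Conclusions

For a constant effectiveness matrix and nonsingular position and error weights, the stability of the dynamic allocation filter survives position and rate saturation when the commands are sufficiently slow. The eventual convergence is at least as fast as that of the filter.

For commands of arbitrary speed, recovery depends on the structure of the redundancy. A tuning that recovers for all limits and commands exists exactly when the actuators split into independent groups, each with a single virtual control or at most one degree of redundancy. For every other effectiveness matrix and every tuning, some limits and strictly feasible periodic commands sustain a recurring allocation error.
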